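\documentclass[conference, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\rimax}{r_{i\max}}
\newcommand{\aimax}{a_{i\max}}
\newcommand{\uimax}{u_{i\max}}
\newcommand{\uimin}{u_{i\min}}
\newcommand{\uomax}{u_{o\max}}
\newcommand{\aomax}{a_{o\max}}
\newcommand{\bs}{\boldsymbol}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of a Corrected Safety Theorem for Hybrid Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a theorem of Haraldsen, Matou\v{s} and Pettersen, by which a nonholonomic agent with bounded inputs can avoid a moving obstacle if the parameters of a synergistic control barrier function (CBF) satisfy an explicit inequality. The theorem is false as printed, and we prove it in corrected form. The inequality is unchanged and all parameters satisfying it are covered. We add two requirements: the agent starts collision-free in the zero sublevel set of the barrier, and the obstacle's velocity along the initial line of sight is bounded by the agent's initial speed. The proof consists of one turn at constant speed, one integration and a scalar inequality. It uses no hybrid systems theory or barrier theory. The same turn tolerates any admissible acceleration that keeps the agent's speed at or above the obstacle's top speed. Examples show that neither requirement can be dropped, and that the CBF constraint itself can be infeasible.
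\end{abstract}

\section{Introduction}
A vehicle that cannot stop has to avoid collisions by steering. If its heading rate is bounded, one must show that it can steer fast enough. This is commonly done in one of two ways. One may verify a differential inequality at every boundary point of a candidate safe set, as in the theory of control barrier functions (CBFs)~\cite{ames,xiao}. Alternatively, one may exhibit an evasive maneuver and examine the trajectory it produces~\cite{squires}.

Haraldsen, Matou\v{s} and Pettersen~\cite{hmp} take the first route. They extend the synergistic CBFs of Marley, Skjetne and Teel~\cite{marley21,marley24} to moving obstacles. Their Theorem~1 asserts that the collision-free set is forward control invariant under an inequality relating the barrier parameters to the bounds on the two bodies. The argument combines a hybrid switching law, a synergy gap, an invariance theorem for high-order CBFs and estimates of Lie derivatives. We know of no other proof.

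The present paper takes the second route, with a maneuver that is well known. Turning away from a threat is classical in pursuit-evasion games, see e.g.~\cite{exarchos}, and Squires et al.~\cite{squires} use evasive maneuvers as safety certificates. The closest work is that of Trende and \"Ogren~\cite{trende}, who enclose the obstacle in a halfplane and compute the exact clearance that a Dubins car needs to turn away from it. We use the same halfplane and the same kind of turn. Their halfplane has constant velocity, however, whereas the obstacle of~\cite{hmp} may accelerate. Maneuvering obstacles are treated in~\cite{sah}, but for a different barrier and a bicycle model.

Our contribution is a short estimate showing that, under the inequality of~\cite{hmp}, one turn suffices against one accelerating obstacle. The printed theorem cannot be proved, because it is false. We therefore require that the agent starts collision-free in the zero sublevel set of the barrier, and that its initial speed bounds the obstacle's velocity along the initial line of sight. Neither requirement can be dropped. The original argument cannot be completed even with these additions, since the boundary inequality it aims at can fail for a static obstacle. Our proof relies on no cited result.

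Section~\ref{sec:prel} fixes the terminology, and Section~\ref{sec:problem} states the claim of~\cite{hmp} and its correction. The proof is in Section~\ref{sec:safety}. The counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Bold letters are vectors, $\Vert\cdot\Vert$ is the Euclidean norm, and $R(\vartheta)$ is the planar rotation through the angle $\vartheta$. For a real number $c$ we write $c_+\triangleq\max\{c,0\}$.

\subsection{Control Invariance}
We use the same notion of invariance as~\cite{hmp}.
\begin{definition}
A set $\mathscr{S}$ is \emph{forward control invariant} if from each of its points some admissible input signal keeps the state in $\mathscr{S}$ for all $t\geq0$.
\end{definition}

\section{Problem Description}\label{sec:problem}
Agent $i$ has position $\bs p_i\in\mathbb R^2$, heading $\psi_i$ and speed $u_i\in[\uimin,\uimax]$, where $\uimin>0$. It obeys
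\begin{equation}\label{eq:model}
\dot{\bs p}_i=\bs v_i=u_i\begin{bmatrix}\cos\psi_i\\ \sin\psi_i\end{bmatrix},\quad \dot\psi_i=r_i,\quad \dot u_i=a_i,
\end{equation}
with inputs $|r_i|\leq\rimax$ and $|a_i|\leq\aimax$, where $\rimax>0$ and $\aimax\geq0$. Obstacle $j$ evolves independently of the agent. Its position $\bs p_j$ and velocity $\bs v_j=\dot{\bs p}_j$ satisfy $\Vert\bs v_j\Vert\leq\uomax$ and $\Vert\dot{\bs v}_j\Vert\leq\aomax$ at all times. The joint state is denoted by $\bs x$.

Let $\bs p\triangleq\bs p_j-\bs p_i$ and $d\triangleq\Vert\bs p\Vert$. For a safety distance $D>0$, the collision-free set is $\mathscr S_0\triangleq\{\bs x:d\geq D\}$. Given $\vartheta\in(0,\frac\pi2)$ and $\gamma>0$, put $s\triangleq\sin\vartheta$. The barrier of~\cite{hmp} is
\begin{equation}\label{eq:h2}
\begin{split}
h_2(\bs x,q)\triangleq{}&2\bs p^\top R(q\vartheta)\bs v_i-2\bs p^\top\bs v_j\\
&+\gamma(D^2-d^2)+4du_is,\qquad q=\pm1.
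\end{split}
\end{equation}
We call the pair $(\vartheta,\gamma)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
4\beta_1s^2-(\sqrt5\,\beta_1+\beta_2)s-\beta_3>0,
\end{equation}
where $\beta_1\triangleq\rimax$ and
\begin{align*}
\beta_2&\triangleq2\,\frac{\uimax+\uomax}{D}+\frac{\aimax}{\uimin},\\
\beta_3&\triangleq\frac{\aomax+\aimax}{\uimin}+\gamma\,\frac{\uomax+\uimin}{\uimin}.
\end{align*}

Theorem~1 of~\cite{hmp} states that $\mathscr S_0$ is forward control invariant whenever an admissible pair exists. This needs correction in two respects.

\begin{itemize}
\item \textbf{Initial State:} No input can save a state with $d=D$ and $\dot d<0$. As is standard for high-order CBFs~\cite{xiao}, and as the argument of~\cite{hmp} presupposes, we require
\begin{equation}\label{eq:init}
\bs x(0)\in\mathscr S_0,\qquad \min_{q=\pm1}h_2(\bs x(0),q)\leq0.
\end{equation}

\item \textbf{Obstacle Speed:} A faster obstacle can run the agent down, a situation that is set aside informally in~\cite[Remark~4]{hmp}. Let $\bs e\triangleq-\bs p(0)/d(0)$ be the initial direction from the obstacle to the agent, and let $w(t)\triangleq\bs e^\top\bs v_j(t)$. We require
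\begin{equation}\label{eq:speed}
w(0)\geq-u_i(0),\qquad \sup_{t\geq0}w(t)\leq u_i(0).
\end{equation}
This holds whenever $\uomax\leq u_i(0)$. It places no restriction on the obstacle's velocity perpendicular to~$\bs e$.
\end{itemize}

The task is to prove safety for every admissible pair, under \eqref{eq:init} and \eqref{eq:speed}.

\section{Safety Guarantees using a Single Turn}\label{sec:safety}
Let $\varphi\in[0,\pi]$ be the angle between $\bs v_i(0)$ and $\bs e$. The \emph{escape turn} is the heading input that rotates the agent through $\varphi$ at the rate $\rimax$, so that it points along $\bs e$, and is zero afterwards. It depends only on the initial state.

Since $\bs e$ is fixed, the problem becomes one-dimensional. We first prove an inequality between real numbers, and then show that a collision would violate it.

\subsection{A Scalar Inequality}
Define
\begin{equation*}
\delta\triangleq(\varphi-\tfrac\pi2)_+,\quad \eta\triangleq\sqrt2\sin\tfrac\delta2,\quad n\triangleq2s-\cos(\varphi-\vartheta),
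\end{equation*}
so that $0\leq\eta\leq1$. If $\varphi>\frac\pi2$, then $\sin\varphi=1-\eta^2$, and hence
\begin{equation}\label{eq:n}
n=s(1+\eta^2)+|\cos\varphi|\cos\vartheta .
\end{equation}
In the application, $w_0$ and $V$ below are the initial and the largest value of $w$, and $m/\gamma$ is the initial clearance.

\begin{proposition}\label{prop:scalar}
Let $s\geq\frac12$, $-1\leq w_0\leq V\leq1$, $V>\cos\varphi$ and $m\geq(w_0+n)_+$. Put $\rho\triangleq\sqrt{2(1+V_+)m}$. Then
\begin{equation*}
\Phi\triangleq\rho+V-w_0\ \geq\ s\left(1.9\eta+V+\tfrac12V_+\right)\triangleq\Psi .
\end{equation*}
\end{proposition}

\begin{proof}
Note that $\rho\leq2$ implies $\rho\geq\rho^2/2=(1+V_+)m$.

Suppose first that $\varphi\leq\frac\pi2$ or $V<0$. Then $\Psi<2$, so we may assume $\rho\leq2$, which gives $\Phi\geq m+V-w_0\geq n+V$. If $\varphi\leq\frac\pi2$, then $\eta=0$, $V>0$ and
\[
n+V\geq(2s-1)V+V=2sV\geq\Psi.
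\]
If $V<0$, then $\varphi>\frac\pi2$ and $|\cos\varphi|>|V|$. Since $\cos\vartheta\geq1-s$, \eqref{eq:n} gives $n+V\geq s(1+\eta^2+V)\geq\Psi$.

Now suppose that $\varphi>\frac\pi2$ and $V\geq0$, so that $n\geq s(1+\eta^2)$. If $\rho\leq2$, then $\Phi\geq(1+V)n+V(1+w_0)$, and so
\begin{align*}
\Phi/s&\geq(1+V)(1+\eta^2)\\
&=2\eta+\tfrac32V+(1-V)(1-\eta)^2+2V(\eta-\tfrac12)^2,
\end{align*}
which is at least $\Psi/s$. If $\rho>2$, then $\rho\geq1+V$ and
\begin{align*}
\Phi^2&\geq\rho^2+2\rho(V-w_0)\geq2(1+V)(n+V)\\
&\geq s^2(1+V)(2+2\eta^2+2V)\\
&\geq s^2(1+V)(1.9^2\eta^2+1.5^2V)\geq\Psi^2 .
\end{align*}
The last line uses $1.61\eta^2+0.25V\leq2$ and then the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Agent-to-Obstacle Safety}

\begin{theorem}\label{thm:main}
Let $(\vartheta,\gamma)$ be any admissible pair, and assume \eqref{eq:init} and \eqref{eq:speed}. Then the escape turn with $a_i=0$ keeps $\bs x(t)\in\mathscr S_0$ for all $t\geq0$. In particular, the states that satisfy \eqref{eq:init} and $u_i\geq\uomax$ lie in a forward control invariant subset of $\mathscr S_0$.
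\end{theorem}

\begin{proof}
Choose the units of length and time so that $u_i(0)=\rimax=1$, and write $A\triangleq\aomax$. Since $\uimin\leq1$, inequality \eqref{eq:adm} gives $s>\sqrt5/4>\frac12$ and
\begin{equation}\label{eq:budget}
A+\gamma(1+\uomax)\leq\beta_3<(4-\sqrt5)s^2<1.8s^2 .
\end{equation}
The gap $z\triangleq-\bs e^\top\bs p-D$ is at most $d-D$, with equality at $t=0$. It therefore suffices to show that $z\geq0$. Write $z_0\triangleq z(0)\geq0$ and $w_0\triangleq w(0)$. At $t=0$ we have $\bs e^\top R(q\vartheta)\bs v_i\leq\cos(\varphi-\vartheta)$ and $d^2-D^2\leq2dz_0$. Dividing $h_2\leq0$ by $2d$ thus yields
\begin{equation}\label{eq:m}
m\triangleq\gamma z_0\geq(w_0+n)_+ .
\end{equation}

After the turn, $\dot z=1-w\geq0$. Hence, if $z$ ever becomes negative, then $z(\tau)<0$ for some $\tau\in(0,\varphi]$. On $[0,\tau]$,
\[
\dot z=\cos(\varphi-t)-w\geq\sin(t-\delta)-w .
\]
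Let $V\triangleq\max_{[0,\tau]}w$. Then $-1\leq w_0\leq V\leq1$ by \eqref{eq:speed}, and $V>\cos\varphi$ because $\dot z$ is negative somewhere on $[0,\tau]$. With
\[
I\triangleq\int_0^\tau(V-w)\,\mathrm dt,\qquad \xi\triangleq\sqrt2\sin\tfrac{\tau-\delta}2,
\]
integration gives
\begin{equation}\label{eq:int}
z_0+I<V\tau+\eta^2-\xi^2 .
\end{equation}

Next we eliminate $\tau$. On $[-\frac\pi2,\frac\pi2]$, the function $\alpha\mapsto\sqrt2\sin\frac\alpha2$ has slope at most $1/\sqrt2$ and absolute value at least $2|\alpha|/\pi$. Therefore $\sqrt2(\eta+\xi)\leq\tau\leq\frac\pi2(\eta+|\xi|)$. Put $k\triangleq\pi V/4$ if $V\geq0$, and $k\triangleq V/\sqrt2$ if $V<0$. In both cases $V\tau\leq2k\eta+2|k\xi|\leq2k\eta+k^2+\xi^2$, so
\begin{equation}\label{eq:square}
z_0+I<(\eta+k)^2 .
\end{equation}
Here $\eta+k\geq0$, since $V>\cos\varphi\geq-\sin\delta\geq-\sqrt2\eta$. Moreover, $1.9k\leq V+\frac12V_+$.

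Finally, $w(t)\leq w_0+At$, so $w$ needs time to reach $V$. If $V>w_0$, the region between the graph of $w$ and the level $V$ contains a triangle of height $V-w_0$ and base $(V-w_0)/A\leq\tau$. In all cases, then, $V-w_0\leq\sqrt{2AI}$. The Cauchy--Schwarz inequality, \eqref{eq:budget} and \eqref{eq:square} now give
\begin{equation}\label{eq:cs}
\begin{split}
\Phi&\leq\sqrt{2\gamma(1+V_+)z_0}+\sqrt{2AI}\\
&\leq\sqrt{2\big(A+\gamma(1+V_+)\big)(z_0+I)}\\
&<1.9s(\eta+k)\leq\Psi .
\end{split}
\end{equation}
This contradicts Proposition~\ref{prop:scalar}. For the last assertion, take the union of the trajectories just constructed.
\end{proof}

\begin{remark}
The term $\beta_2$ was discarded in \eqref{eq:budget}. Theorem~\ref{thm:main} therefore remains true if $\beta_2$ is replaced by zero in \eqref{eq:adm}, and the resulting condition does not involve $D$.
\end{remark}

\subsection{Prescribed Accelerations}
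Control invariance allows us to choose $a_i=0$, so the proof of the corrected theorem is complete. In the controller of~\cite{hmp}, however, the acceleration is dictated by a nominal task. The same estimate covers this case.

\begin{proposition}\label{prop:accel}
Let $(\vartheta,\gamma)$ be admissible and assume \eqref{eq:init}. Let $a_i$ be any signal with $|a_i|\leq\aimax$ such that $u_i(t)\geq u_*\triangleq\max\{\uimin,\uomax\}$ for all $t\geq0$. Then the escape turn keeps $\bs x(t)\in\mathscr S_0$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Keep the units above, so that \eqref{eq:m} still holds. Put $a\triangleq\aimax$, $c\triangleq\uomax/u_*\leq1$ and $C(t)\triangleq\cos((\varphi-t)_+)$. Then $|w|\leq c\min\{1,u_i\}$, and $\dot z=u_iC-w$ is nonnegative once $C\geq c$. So if $z$ becomes negative, then $z(\tau)<0$ for some $\tau\in(0,\varphi]$ with $C<c$ on $[0,\tau)$.

Write $\dot z=C-\tilde w$, where $\tilde w\triangleq w+(1-u_i)C$. Define $V$, $I$ and $k$ as before, but from $\hat w\triangleq\min\{\tilde w,c\}$ in place of $w$. Then $\hat w(0)=w_0\geq-1$, $\cos\varphi<V\leq c$, and $\hat w(t)\leq w_0+At$, now with $A\triangleq\aomax+a$.

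The right side of \eqref{eq:int} gains the term $E\triangleq\int_0^\tau(\tilde w-c)_+\,\mathrm dt$. Its integrand vanishes where $u_i\leq1$, and is at most $at(-C)_+\leq at(\delta-t)_+$ elsewhere. As $\delta\leq\frac\pi2\eta$, we get $E\leq a\delta^3/6\leq\frac23a\eta^2$. Also, $E=0$ if $V<0$. Thus \eqref{eq:square} becomes
\[
z_0+I<(1+\tfrac23a)(\eta+k)^2 .
\]
Since $\beta_2\geq a$, inequality \eqref{eq:adm} gives
\[
A+\gamma(1+V_+)\leq\beta_3<(1.77-a)s^2 .
\]
Because $(1.77-a)(1+\frac23a)<1.8$ for every $a$, the contradiction \eqref{eq:cs} follows as before.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
The first three examples show that Theorem~\ref{thm:main} fails if the barrier condition in \eqref{eq:init}, or either inequality in \eqref{eq:speed}, is omitted. The fourth concerns the argument of~\cite{hmp}. Throughout, $\uimin=\uimax=1$ and $\aimax=0$.

\begin{example}[The printed statement]\label{ex:static}
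Take a static obstacle, $\rimax=1$, $D=100$, $s=0.99$ and $\gamma=1.5$. The left side of \eqref{eq:adm} exceeds $0.18$, and \eqref{eq:speed} holds. An agent at distance $D$ that points at the obstacle has $\dot d=-1$, so it leaves $\mathscr S_0$ under every input.
\end{example}

\begin{example}[A fast approach]
Let $D=1$ and fix any $W>1$. The obstacle starts at a distance $d_0\in(1,W)$ and moves at constant velocity, with speed $W$, toward the agent's starting point. Take $\vartheta=\frac\pi3$. Choose $\gamma$ so large that \eqref{eq:init} holds, and then $\rimax$ so large that \eqref{eq:adm} holds. The obstacle reaches the agent's starting point at time $d_0/W$. At that time $d\leq d_0/W<D$ under every input. Hence the upper bound in \eqref{eq:speed} cannot be enlarged by any factor.
\end{example}

\begin{example}[A fast retreat]
Let $\rimax=1$, $D=10^4$, $\cos\vartheta=0.01$ and $\gamma=10^{-4}$. The agent starts at the origin with $\psi_i=0$, and
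\[
\bs p_j(t)=[D+2.01t-0.88t^2,\ 0]^\top,\qquad 0\leq t\leq\tfrac\pi2 .
\]
The obstacle then continues smoothly, with speed below $1$ and acceleration at most $1.76$. With $\uomax=2.01$ and $\aomax=1.76$, the left side of \eqref{eq:adm} exceeds $0.002$. Initially, $h_2=4D(s-1)<0$.

Every input gives $|\psi_i(t)|\leq t$, so $\bs p_i(\frac\pi2)\in[1,\frac\pi2]\times[-1,1]$. The first coordinate of $\bs p_j(\frac\pi2)$ lies between $D$ and $D+0.986$. Therefore
\[
d(\tfrac\pi2)^2\leq(D-0.014)^2+1<D^2 .
\]
This obstacle never moves toward the agent at a speed above the agent's own. Excluding only the situation described in~\cite[Remark~4]{hmp} is thus not enough.
\end{example}

\begin{example}[Infeasibility of the CBF constraint]\label{ex:infeasible}
Use the data of Example~\ref{ex:static}. Let the agent point at the obstacle from the distance $d>D$ at which
\[
h_2=2d(\cos\vartheta+2s)-\gamma(d^2-D^2)
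\]
vanishes. For both values of $q$ and all $|r_i|\leq1$,
\[
\dot h_2=2\gamma d-2qsd\,r_i-2\cos\vartheta-4s\geq d-6>0 .
\]
Neither steering nor switching keeps $h_2\leq0$, so the boundary inequality sought in the proof of~\cite[Theorem~1]{hmp} fails. The state is nevertheless safe by Theorem~\ref{thm:main}, whose proof needs $h_2\leq0$ only at the initial time.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} provides a safe input. It does not certify the quadratic program of~\cite{hmp}, which is infeasible at the state of Example~\ref{ex:infeasible}. A few collisions of that controller with slower obstacles were observed in the simulations of~\cite{trende}.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
The safety theorem of~\cite{hmp} is false as printed, but it holds with its original inequality once the initial condition \eqref{eq:init} and the speed condition \eqref{eq:speed} are imposed. Fixing the line of sight at its initial direction reduces the proof to a scalar estimate along one turn.

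Like the original theorem, the result treats a single agent-obstacle pair. It remains to find conditions under which the escape turns for several obstacles are compatible, and to combine them with a minimally invasive safety filter.

\end{document}
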